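\documentclass[a4paper,11pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{\hfill$\Diamond$}

\begin{document}

\title{Factors and isomorphisms of strongly mixing sequences: a faithful encoding of all countable graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stationary sequences that are absolutely regular or $S$-mixing are classified by their entropy. It is shown that strongly mixing sequences admit no comparable classification. To every countable graph a stationary $\rho$-mixing sequence is assigned, with any prescribed subexponential mixing rate and with a fixed finite entropy. Two of these sequences are isomorphic exactly when the graphs are, and one is a factor of another exactly when its graph embeds into the other graph. The same is achieved with finite-state $\alpha$-mixing sequences. Consequently, isomorphism of strongly mixing sequences is not a Borel relation, and every analytic equivalence relation is Borel reducible to their weak isomorphism.
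\end{abstract}


\section{Introduction}\label{sec:intro}

Let $X=(X_t)_{t\in\Z}$ be a strictly stationary sequence of real random variables on a probability space $(\Omega,\mathcal F,\pr)$. For $n\in\N=\{1,2,\ldots\}$ put
$$
 \alpha(n):=\sup_{A,B}\big|\pr[A\cap B]-\pr[A]\pr[B]\big|,\qquad \rho(n):=\sup_{\varphi,\psi}|{\rm Corr}(\varphi,\psi)|,
$$
where $A$ and $\varphi\in L^2$ are determined by $(X_t)_{t\le0}$, and $B$ and $\psi\in L^2$ by $(X_t)_{t\ge n}$. The sequence is \emph{strongly mixing}, or \emph{$\alpha$-mixing}, if $\alpha(n)\to0$, and \emph{$\rho$-mixing} if $\rho(n)\to0$. One always has $4\alpha(n)\le\rho(n)$.

Let $\theta$ be the shift on $\R^\Z$. A stationary sequence $X'$ is a \emph{factor} of $X$ if it has the law of $(\Phi(\theta^tX))_{t\in\Z}$ for some measurable $\Phi$. If $\Phi$ can be chosen such that the latter sequence determines $X$ almost surely, then $X$ and $X'$ are \emph{isomorphic}. They are \emph{weakly isomorphic} if each is a factor of the other. A sequence is \emph{Bernoulli} if it is isomorphic to an i.i.d.\ sequence. By Ornstein's theory \cite{Ornstein}, factors and increasing unions of Bernoulli systems are Bernoulli, and Bernoulli sequences of equal entropy are isomorphic. Entropy always means Kolmogorov--Sinai entropy.

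Limit theorems for dependent data usually assume either a mixing rate or a representation through independent innovations. Z\"ahle \cite{Zaehle} derives strong laws for empirical distribution functions from $\alpha$-mixing. He compares them with results of \cite{BHS} for $S$-mixing sequences, an abstract version of the second assumption, and suggests that $S$-mixing is the wider concept, although the two cannot be compared directly. Behind this comparison lies a structural question: how many essentially different sources of randomness does each assumption allow? For $S$-mixing there is one for each value of the entropy (see Section \ref{sec:smix}). The same is true for absolute regularity \cite{FO}. In the 1970s Ornstein asked whether it is also true for finite-state $\alpha$-mixing sequences; see \cite[Question 4]{Bradley}.

This article answers the structural question for $\alpha$-mixing by comparison with graphs. A \emph{graph} is a simple graph with vertex set $\N$. The graphs form a compact subset of $\{0,1\}^{\N\times\N}$. We say that $\Gamma'$ \emph{embeds} into $\Gamma$ if it is isomorphic to an induced subgraph of $\Gamma$. A family $(X^\Gamma)$ of stationary sequences, indexed by all graphs, is a \emph{faithful encoding} if the law of $X^\Gamma$ is weakly continuous in $\Gamma$ and, for all $\Gamma,\Gamma'$,
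\begin{eqnarray}
 X^{\Gamma'}\mbox{ is a factor of }X^\Gamma & \Longleftrightarrow & \Gamma'\mbox{ embeds into }\Gamma,\label{eq:factor}\\
 X^{\Gamma'}\mbox{ is isomorphic to }X^\Gamma & \Longleftrightarrow & \Gamma'\mbox{ is isomorphic to }\Gamma.\label{eq:iso}
\end{eqnarray}
A class of sequences that contains a faithful encoding is at least as hard to classify as the class of all countable graphs.

Section \ref{sec:main} states that faithful encodings exist under mixing conditions. Section \ref{sec:cons} draws the consequences. The two theorems of Section \ref{sec:main} are proved in Sections \ref{sec:proof1} and \ref{sec:proof2}.


\section{Faithful encodings by mixing sequences}\label{sec:main}

We first consider integer-valued sequences, for which the mixing rate can be prescribed. The following theorem is the main result. Its proof is given in Section \ref{sec:proof1}.

\begin{theorem}\label{thm:main}
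Let $r:\N\to(0,1]$ satisfy $n^{-1}\log r(n)\to0$. Then there is a faithful encoding $(X^\Gamma)$ by $\N$-valued stationary sequences which all have the same finite entropy and satisfy
$$
 \rho(n)\le r(n)\qquad\mbox{for all }n\in\N.
$$
\end{theorem}

Some restriction on $r$ is necessary. Martin \cite{Martin} showed that finite-state sequences with $\alpha(n)^{1/n}\to0$ are Bernoulli, so the theorem fails for superexponential rates. Exponential rates are not treated here.

The closest earlier results concern much larger classes of systems. Every $\alpha$-mixing sequence has a trivial tail $\sigma$-field and so defines a K-automorphism. Ornstein and Shields \cite{OS} found uncountably many non-isomorphic K-automorphisms of equal entropy. Feldman \cite{Feldman} deduced that K-automorphisms have no complete numerical Borel invariant. Hoffman \cite{Hoffman} constructed, among other examples, K-automorphisms that are weakly isomorphic but not isomorphic. Foreman, Rudolph and Weiss \cite{FRW} proved that isomorphism of ergodic transformations is not Borel. Gerber and Kunde have announced the same for K-automorphisms, and Foreman and Weiss have announced a reduction of graph isomorphism to isomorphism of ergodic transformations; see \cite{Foreman} for a survey of the area. These results do not provide strong mixing. We are also not aware of an earlier faithful encoding by K-automorphisms.

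Ornstein's question was posed for a finite state space. The next theorem, proved in Section \ref{sec:proof2}, covers this setting. It asserts neither a rate nor $\rho$-mixing.

\begin{theorem}\label{thm:finite}
There are a finite set $A\subset\N$ and a faithful encoding by $A$-valued stationary $\alpha$-mixing sequences which all have the same entropy.
\end{theorem}

\begin{remark}
The construction attaches a tower of random walks on expanders to every vertex and to every ordered pair of vertices. The walk on level $k+1$ is observed rarely. Each observation displaces the walk on level $k$ by an amount read from a fixed table. Between two observations a walk makes many hidden steps, and this produces mixing. The displacements carry much more information than the steps, so each level is an error-correcting encoding of the level above. For random tables, a coding of finite range can then imitate a tower only by using table entries that its input also uses. This forces every factor map to match vertices with vertices and edges with edges.

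Hierarchies of well separated words go back to \cite{OS}, and random choices of such words are used in \cite{FRW} to exclude unwanted isomorphisms. The use of table entries that have not been read is the familiar random oracle argument from cryptography.\fin
\end{remark}


\section{Consequences for particular classification problems}\label{sec:cons}

Fix $r$ as in Theorem \ref{thm:main} and $A$ as in Theorem \ref{thm:finite}. In this section $\mathbb M$ denotes either of two classes: the stationary laws on $\N^\Z$ with finite entropy and $\rho\le r$, or the stationary $\alpha$-mixing laws on $A^\Z$. Both carry the weak topology. A relation $E$ is \emph{Borel reducible} to a relation $E'$ if there is a Borel map $f$ with $xEy\Leftrightarrow f(x)E'f(y)$.

\subsection{Isomorphism}

Isomorphism of graphs is not Borel, and isomorphism of countable structures in any countable language is Borel reducible to it \cite{FS}. Thus (\ref{eq:iso}) gives the following result.

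\begin{corollary}
Isomorphism is not a Borel subset of $\mathbb M\times\mathbb M$. Isomorphism of countable structures in any countable language is Borel reducible to isomorphism on $\mathbb M$.
\end{corollary}

In particular, no countable family of Borel functionals of the law classifies strongly mixing sequences.

\subsection{Factors and weak isomorphism}

A quasi-order is a reflexive and transitive relation. Louveau and Rosendal \cite{LR} proved that every analytic quasi-order on a Polish space is Borel reducible to embeddability of graphs. Equivalence relations are quasi-orders, so (\ref{eq:factor}) has the following consequence.

\begin{corollary}
Every analytic quasi-order on a Polish space is Borel reducible to the factor relation on $\mathbb M$. Every analytic equivalence relation on a Polish space is Borel reducible to weak isomorphism on $\mathbb M$.
\end{corollary}

For instance, the isomorphism problem for all ergodic transformations is reducible to the weak isomorphism problem for finite-state strongly mixing sequences.

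\begin{example}
For an infinite set $D\subset\{3,4,\ldots\}$, let $\Gamma_D$ be a disjoint union of cycles, one of each length in $D$. Then $X^{\Gamma_D}$ is a factor of $X^{\Gamma_{D'}}$ if and only if $D\subset D'$. If the cycles are replaced by paths, we obtain a continuum of sequences in $\mathbb M$ that are pairwise weakly isomorphic and pairwise non-isomorphic.\fin
\end{example}

\subsection{$S$-mixing and the Bernoulli property}\label{sec:smix}

An $S$-mixing sequence \cite{BHS} has approximations $X_{t,m}$ that converge to $X_t$ in probability as $m\to\infty$, uniformly in $t$. Blocks of $(X_{t,m})_t$ that are separated by more than $2m$ are independent.

Such a sequence is Bernoulli. Indeed, let $q$ be a step function with finitely many jumps, none of them at an atom of $X_0$. Cut time into blocks of length $n\gg m$ and ignore the last $2m+1$ sites of each block. The approximations then couple $(q(X_t))$ to a concatenation of independent copies of its $n$-blocks, with a small density of errors. So $(q(X_t))$ is almost block independent, hence Bernoulli \cite{Shields}. Refining $q$ shows that $X$ is Bernoulli.

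\begin{corollary}
None of the sequences in Theorems \ref{thm:main} and \ref{thm:finite} is Bernoulli or $S$-mixing.
\end{corollary}

\begin{proof}
Suppose that $X^\Gamma$ is Bernoulli. By Sinai's theorem it is a factor of every ergodic sequence of the same entropy. By (\ref{eq:factor}), $\Gamma$ then embeds into both the complete and the empty graph, which is impossible.
\end{proof}

So the answer to Ornstein's question is negative, and the mixing hypothesis of \cite[Theorem 2.2]{Zaehle} does not imply $S$-mixing at any rate.


\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

Section \ref{sec:constr} constructs the sequences from a family of tables. Section \ref{sec:auxI} establishes the properties that hold for all tables. In Section \ref{sec:auxII} the tables are chosen at random, and Section \ref{sec:compl} proves (\ref{eq:factor}) and (\ref{eq:iso}). Logarithms are to base $2$.

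\subsection{Construction of the sequences}\label{sec:constr}

\emph{Constants.} Replacing $r(n)$ by $\min_{i\le n}r(i)$, we may assume that $r$ is nonincreasing. Put $\eps_1:=2^{-20}$ and $\eps_{k+1}:=\eps_k^5$. For powers of two $n_1<n_2<\cdots$ define
$$
 \lambda_k:=\eps_k^6n_k,\qquad R_k:=\eps_kn_{k+1},\qquad T_k:=\eps_kn_{k+2},\qquad \Lambda_k:=\eps_k^5T_k.
$$
We choose the $n_k$ recursively and so large that, for all $k$,
\begin{gather}
 \lambda_k\ge1,\qquad n_{k+1}\ge n_k/\eps_k,\qquad 2^{-\eps_k^6g}\le r(g)\quad\mbox{for all }g\ge n_k,\label{eq:n1}\\
 e\,n_{k+1}\eps_k^{-2}\le2^{R_k/10},\qquad 4\cdot2^{-\lambda_{k+1}}+T_k2^{-R_{k+1}}\le\eps_k^2/2.\label{eq:n2}
\end{gather}
Then $(R_k)$ and $(T_k)$ are increasing sequences of powers of two, $R_k\ge n_k$, and
\begin{equation}\label{eq:rel}
 R_{k+1}=\eps_k^4T_k,\qquad 4\Lambda_k=4\eps_kR_{k+1}\le R_{k+1}/40.
\end{equation}

\emph{Expanders.} Let $V_k$ be the group $(\Z/2^{R_k/2}\Z)^2$, which has $2^{R_k}$ elements. By the theorem of Gabber and Galil (see \cite[Theorem 8.2]{HLW}), there is a list of eight permutations of $V_k$, closed under inversion, whose averaging operator has norm at most $5\sqrt2/8$ on the functions in $\ell^2(V_k)$ with mean zero. We call the $d:=8^6=2^{18}$ products of six such permutations \emph{letters}. Their averaging operator $P_k$ has norm at most $1/2$ on functions with mean zero. A \emph{word} is a finite sequence of letters, and it acts on $V_k$ by composition.

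The distance between two points is the least length of a word that maps one to the other. A ball of radius $\varrho$ has at most $2^{19\varrho}$ points. Two points of $V_k$ are \emph{near} if their distance is at most $R_k/40$. So every point is near at most $2^{R_k/2}$ points.

\emph{Clock.} Let $H=(H_t)_{t\in\Z}$ be i.i.d.\ with values in $\{0,1,\ldots\}$ and $\pr[H_t\ge k]=1/n_k$ for $k\in\N$. We call $t$ a \emph{$k$-time} if $H_t\ge k$. If $t$ is a $k$-time and $t^-$ is the preceding one, put
$$
 \ell_k(t):=\lambda_k\big\lceil(t-t^-)/n_k\big\rceil.
$$
For all other $t$ put $\ell_k(t):=0$. Then
\begin{equation}\label{eq:meanl}
 \ex[\ell_k(t)]\le2\lambda_k/n_k=2\eps_k^6.
\end{equation}

\emph{Towers.} Fix maps $\kappa_k:\{0,1,2\}\times V_{k+1}^3\to V_k$, $k\in\N$, called \emph{tables}. Let $\Gamma$ be a graph. The \emph{type} $c_\Gamma(a)$ of $a=(u,v)\in\N^2$ is $0$ if $u=v$, is $1$ if $u$ and $v$ are adjacent, and is $2$ otherwise.

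Given $H$, let $\xi_a^k(t)$ be independent uniformly random words of length $\ell_k(t)$, for $a\in\N^2$, $k\in\N$, $t\in\Z$. Let the $W_a^k(0)\in V_k$ be uniform, independent of each other and of $(H,\xi)$. For $a=(u,v)$ we require
\begin{eqnarray}
 W_a^k(t) & = & \xi_a^k(t)\Big(W_a^k(t-1)+\ind_{\{H_t>k\}}\,\kappa_k\big(L_a^{k+1}(t)\big)\Big),\label{eq:rec}\\
 L_a^{k+1}(t) & := & \big(c_\Gamma(a),\,W_a^{k+1}(t),\,W_{(u,u)}^{k+1}(t),\,W_{(v,v)}^{k+1}(t)\big).\nonumber
\end{eqnarray}
We call $L_a^{k+1}(t)$ a \emph{label}.

At time $t$ only the levels $k\le H_t$ move, so (\ref{eq:rec}) can be solved from level $H_t$ downwards. Each coordinate undergoes a permutation that depends only on $(H,\xi)$ and on higher levels. Hence, given $(H,\xi)$, the map $W(t-1)\mapsto W(t)$ is a bijection that preserves the product of the uniform laws. Therefore (\ref{eq:rec}) defines $W(t)$ for all $t\in\Z$, every $W(t)$ has this product law and is independent of $(H,\xi)$, and $(H,W)$ is stationary. Set
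\begin{eqnarray*}
 Z_t & := & \big(H_t,\ (W_a^k(t):a\in\N^2,\ k\le H_t)\big),\\
 X_t^\Gamma & := & \big(H_t,\ (W_{(u,v)}^k(t):\max\{u,v\}\le k\le H_t)\big).
\end{eqnarray*}
The variable $X_t^\Gamma$ ranges over a countable set that does not depend on $\Gamma$. We identify this set with $\N$. For $k\ge\max\{u,v\}$, the whole sequence $W_{(u,v)}^k$ is a function of $X^\Gamma$, because it changes only at $k$-times.

The towers $W_a$ with $a\in\{1,\ldots,q\}^2$ depend on $\Gamma$ only through its restriction to $\{1,\ldots,q\}$. So the law of $X^\Gamma$ is continuous in $\Gamma$.

\subsection{Auxiliary results, Part I}\label{sec:auxI}

The \emph{inputs} of a coordinate $((u,v),k)$ are $((u,v),k+1)$, $((u,u),k+1)$ and $((v,v),k+1)$. A set $\cC$ of coordinates is \emph{closed} if it contains the inputs of its elements. Let $\cA(\cC)$ be the $\sigma$-field generated by $H$ and the sequences $W_a^k$ with $(a,k)\in\cC$.

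\begin{lemma}\label{lem:markov}
Let $\cC$ be closed. Given $\cA(\cC)$, the sequences $W_a^k$ for which $(a,k)\notin\cC$ has all its inputs in $\cC$ are independent Markov chains with uniform marginals. On functions with mean zero, the transition operator of $W_a^k$ from time $s$ to time $t>s$ has norm at most
\begin{equation}\label{eq:norm}
 2^{-(\ell_k(s+1)+\cdots+\ell_k(t))}.
\end{equation}
In particular, each transition probability differs from $2^{-R_k}$ by at most (\ref{eq:norm}).
\end{lemma}

\begin{proof}
The coordinates in $\cC$ are functions of $H$ and of the initial values and words that belong to $\cC$. The conditioning therefore fixes the translations in (\ref{eq:rec}) and leaves the law of the other initial values and words, given $H$, unchanged. At each time the state is uniform and independent of the words. This gives the Markov property. The step at time $t$ consists of a translation and of $P_k^{\ell_k(t)}$, which gives (\ref{eq:norm}).
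\end{proof}

Let $\cG_k$ be generated by $H$ and all levels $\ge k$. By Lemma \ref{lem:markov}, the sequence $W^k:=(W_a^k)_{a\in\N^2}$ is a Markov chain given $\cG_{k+1}$. Its transition operators are tensor products, so they also obey the bound (\ref{eq:norm}) on functions with mean zero.

\begin{lemma}\label{lem:mix}
The sequence $Z$, and hence $X^\Gamma$, satisfies $\rho(g)\le r(g)$ for all $g\in\N$.
\end{lemma}

\begin{proof}
Let $I$ be a finite interval. Given $\cG_{k+1}$, consider the values of $W^k$ at the $k$-times in $I$. The first of them is uniform. The later transitions involve only the clock in $I$ and the values of $W^{k+1}$ at the $(k+1)$-times in $I$. By induction on $k$, it follows for every bounded function $\varphi$ of $(Z_t)_{t\in I}$ that
\begin{equation}\label{eq:local}
 \ex[\varphi|\cG_k]\ \mbox{ is a function of }\ \big(H_t,(W^i(t))_{k\le i\le H_t}\big)_{t\in I}.
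\end{equation}
On the event $\{\max_{t\in I}H_t<k\}$ it is a function of $(H_t)_{t\in I}$ alone. So the $L^2$-limit $\varphi_\infty$ of this reverse martingale is a function of $(H_t)_{t\in I}$. With $\varphi_k:=\ex[\varphi|\cG_k]-\ex[\varphi|\cG_{k+1}]$ we have the orthogonal decomposition $\varphi=\varphi_\infty+\sum_k\varphi_k$.

Let $\varphi$ and $\psi$ be bounded and centered, and let them depend on finitely many $Z_t$ with $t\le0$ and $t\ge g$, respectively. Such functions are dense in the respective centered $L^2$-spaces. Since the clock is i.i.d., we have $\ex[\varphi_\infty\psi_\infty]=0$.

Let $t^*$ be the first $k$-time $\ge g$. Given $\cG_{k+1}$, the variables $\varphi_k$ and $\psi_k$ are centered. By (\ref{eq:local}) they are functions of $(W^k(t))_{t\le0}$ and of $(W^k(t))_{t\ge t^*}$, respectively. Moreover,
$$
 \ell_k(1)+\cdots+\ell_k(t^*)\ \ge\ \lambda_k\lceil g/n_k\rceil\ \ge\ \eps_k^6\max\{g,n_k\}.
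$$
By (\ref{eq:norm}) and (\ref{eq:n1}), their conditional correlation is at most $r(\max\{g,n_k\})\le r(g)$ in absolute value. The Cauchy--Schwarz inequality now gives
$$
 |\ex[\varphi\psi]|\le\sum_k|\ex[\varphi_k\psi_k]|\le r(g)\sum_k\|\varphi_k\|_2\|\psi_k\|_2\le r(g)\|\varphi\|_2\|\psi\|_2.
$$
\end{proof}

In particular $(H,W)$ is ergodic. We need two results from Thouvenot's relative isomorphism theory \cite{Thouvenot1,Thouvenot2}; see also \cite{Kieffer}. The first says that relatively very weak Bernoulli extensions split. The second is the relative form of Sinai's theorem.

\begin{theorem}\label{thm:thouvenot}
Consider an ergodic system of finite entropy $h$ and a shift-invariant $\sigma$-field $\cA$ of entropy $h(\cA)$.
\begin{itemize}
\item[(i)] Let $Y$ be a finite-valued stationary sequence in the system. Suppose that the conditional laws of $(Y_1,\ldots,Y_n)$ given $\cA$ and given $\cA\vee\sigma(Y_t:t\le0)$ can be coupled so that the expected proportion of disagreements tends to zero as $n\to\infty$. Then $\cA\vee\sigma(Y)=\cA\vee\cB$, where $\cB$ is generated by an i.i.d.\ sequence independent of $\cA$.
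\item[(ii)] The system has an i.i.d.\ factor of entropy $h-h(\cA)$ that is independent of $\cA$.
\end{itemize}
\end{theorem}

For $s:\N\to\N$ let $\cC_s$ be the closed set of all $((u,v),k)$ with $k\ge\max\{s(u),s(v)\}$. Let $S(\Gamma,s)$ be the system given by $\cA(\cC_s)$. The system generated by $X^\Gamma$ is $S(\Gamma,{\rm id})$.

\begin{lemma}\label{lem:split}
If $s$ is injective and $s\le s'$, then $S(\Gamma,s)$ has finite entropy and is isomorphic to the product of $S(\Gamma,s')$ and a (possibly trivial) Bernoulli system. The entropy of $S(\Gamma,{\rm id})$ does not depend on $\Gamma$.
\end{lemma}

\begin{proof}
The clock has finite entropy $h_0$. By (\ref{eq:rec}) and (\ref{eq:meanl}), the Shannon entropy of $W_a^k(1)$ given $H$ and $W_a^k(0)$ is at most $R_k/n_{k+1}+2\eps_k^6\log d\le2\eps_k$. The set $\cC_s$ has at most $k^2$ coordinates on level $k$. Hence, for every $K\in\N$,
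\begin{equation}\label{eq:ent}
 h_0\ \le\ h\big(S(\Gamma,\max\{s,K\})\big)\ \le\ h_0+\sum_{k\ge K}2k^2\eps_k\ <\ \infty.
\end{equation}

Each coordinate has only finitely many iterated inputs outside $\cC_{s'}$. So we can add the elements of $\cC_s\setminus\cC_{s'}$ to $\cC_{s'}$ one at a time in such a way that all intermediate sets are closed. Suppose that $(a,k)$ is added to $\cC$. By Lemma \ref{lem:markov}, the conditional chains $W_a^k$ with and without knowledge of their past can be coupled to agree from time $g$ on, with probability tending to one as $g\to\infty$. Theorem \ref{thm:thouvenot}\,(i) therefore provides an i.i.d.\ complement at each step. These complements and $\cA(\cC_{s'})$ are jointly independent and generate $\cA(\cC_s)$. This proves the first claim.

By Lemma \ref{lem:markov}, adding $(a,k)$ raises the entropy by the expected Shannon entropy $e_k$ of $P_k^{\ell_k(1)}(w,\cdot)$, where $w$ is uniform and independent of $H$. This number does not depend on $a$ or $\Gamma$. Thus
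$$
 h\big(S(\Gamma,{\rm id})\big)=h\big(S(\Gamma,\max\{{\rm id},K\})\big)+\sum_{k<K}k^2e_k.
$$
By (\ref{eq:ent}), the right-hand side tends to $h_0+\sum_kk^2e_k$ as $K\to\infty$.
\end{proof}

\subsection{Auxiliary results, Part II}\label{sec:auxII}

A \emph{$k$-window} is an interval $J$ of $T_k$ integers. We divide it into consecutive \emph{cells} of length $n_{k+1}/\eps_k$. The next definition lists the typical behaviours of the levels $k$ and $k+1$ of a tower in such a window. Consider the following data:
\begin{itemize}
\item a type $c\in\{0,1,2\}$;
\item one starting point in $V_k$ and three starting points in $V_{k+1}$;
\item for each of the four starting points, a sequence of possibly empty words, indexed by $t\in J$, of total length at most $\Lambda_k$.
\end{itemize}
Applying the words successively to the three points of $V_{k+1}$ gives paths $x,y,z$ on $J$. A time $t$ is \emph{active} if the word applied to $x$ at time $t$ is nonempty. Its label is then $(c,x(t),y(t),z(t))$. An active time is \emph{lonely} if no other active time in $J$ has the same label.

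The data form a \emph{$k$-script} if the proportion of cells without a lonely time is at most $\eps_k$. The \emph{upper path} of the script is $x$. Its \emph{lower path} $w$ starts from the given point of $V_k$ and follows (\ref{eq:rec}): at time $t$ one adds the value of $\kappa_k$ at the label if $t$ is active, and then applies the given word. The set of scripts, their labels and their upper paths do not depend on the tables. The lower path depends only on the values of $\kappa_k$ at the labels of the script.

A $k$-window $J$ is \emph{regular} for $a=(u,v)$ if there is a $k$-script on $J$ of type $c_\Gamma(a)$ whose active times are the $(k+1)$-times in $J$ and for which
$$
 (w,x,y,z)=\big(W_a^k,\,W_a^{k+1},\,W_{(u,u)}^{k+1},\,W_{(v,v)}^{k+1}\big)\quad\mbox{on }J.
$$
For $k\ge\max\{u,v\}$ this event is determined by $X^\Gamma$.

\begin{lemma}\label{lem:regular}
For any tables, a given $k$-window is regular for a given $a$ with probability at least $1-6\eps_k$.
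\end{lemma}

\begin{proof}
We check that the actual states and words form a suitable script. The window contains a $(k+2)$-time with probability at most $T_k/n_{k+2}=\eps_k$. If it contains none, level $k+1$ moves by its words only. By (\ref{eq:meanl}) and Markov's inequality, each of the sums $\sum_{t\in J}\ell_k(t)$ and $\sum_{t\in J}\ell_{k+1}(t)$ exceeds $\Lambda_k$ with probability at most $2\eps_k$.

A given cell contains no $(k+1)$-time with probability at most $e^{-1/\eps_k}\le\eps_k^2/2$. Now condition on $\cG_{k+2}$, and suppose that the cell has a first $(k+1)$-time $t$. Let $t'$ be the $i$-th $(k+1)$-time before or after $t$. By Lemma \ref{lem:markov}, we have $W_a^{k+1}(t')=W_a^{k+1}(t)$ with probability at most $2^{-R_{k+1}}+2^{-i\lambda_{k+1}}$. Summing over $t'\in J$ and using (\ref{eq:n2}), we see that the label at $t$ is repeated with probability at most $\eps_k^2/2$. So the expected proportion of cells without a lonely time is at most $\eps_k^2$. This proportion exceeds $\eps_k$ with probability at most $\eps_k$.
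\end{proof}

Now let all entries of all tables be independent and uniform, and independent of $(H,\xi,W(0))$. Put $b_k:=\eps_k^3T_k$. Note that $b_k\ge R_{k+1}\ge k$.

\begin{lemma}\label{lem:count}
Let $J$ be a $k$-window.
\begin{itemize}
\item[(i)] There are at most $2^{b_k/10}$ $k$-scripts on $J$.
\item[(ii)] Fix a set $Q$ of labels, the values of $\kappa_k$ on $Q$, and a path $w^\circ\in V_k^J$. With probability at least $1-2^{-3b_k/10}$, every $k$-script without labels in $Q$ has a lower path $w$ for which $w(t)$ is near $w^\circ(t)$ at no more than $4\eps_kT_k$ times $t\in J$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\eps,T,\Lambda,b$ for $\eps_k,T_k,\Lambda_k,b_k$.

(i) Give each letter the weight $\eps^5$, and multiply weights. All sequences of $T$ words together have weight $(1-d\eps^5)^{-T}$. Since $d\eps^5\le\eps^4/4$, the number of sequences of total length at most $\Lambda=\eps^5T$ is at most
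$$
 \eps^{-5\Lambda}(1-d\eps^5)^{-T}\le2^{\eps^4T}.
$$
By (\ref{eq:rel}), each starting point also has at most $2^{\eps^4T}$ possible values. So there are at most $3\cdot2^{8\eps^4T}\le2^{b/10}$ scripts.

(ii) Put $m:=\eps^2T/n_{k+1}$. This is a positive integer, there are $m/\eps$ cells, and $mR_k=b$. Fix a script without labels in $Q$, and suppose that $w(t)$ is near $w^\circ(t)$ at more than $4\eps T$ times. Then more than $4m$ cells contain such a time. Discard the first cell of $J$ and every cell whose predecessor has no lonely time. At least $3m$ cells remain. Among them choose $m$ cells, no two of which are adjacent. This yields times
$$
 s_1<t_1<s_2<t_2<\cdots<s_m<t_m
$$
such that each $s_i$ is lonely and each $w(t_i)$ is near $w^\circ(t_i)$.

Now fix any $t_1<\cdots<t_m$ that can be interlaced with lonely times in this way, and fix such times $s_i$. Condition on all entries of $\kappa_k$ except those at the labels of $s_1,\ldots,s_m$. These $m$ labels are distinct and lie outside $Q$. Reveal their entries in order. Each of them is used only once. Hence $w(t_i)$ does not depend on the entries after the $i$-th, and, given the earlier ones, it is a bijective function of the $i$-th entry. So all $w(t_i)$ are near $w^\circ(t_i)$ with probability at most $2^{-mR_k/2}=2^{-b/2}$.

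By (\ref{eq:n2}), the number of choices of $t_1,\ldots,t_m$ is at most
$$
 (eT/m)^m=(e\,n_{k+1}\eps^{-2})^m\le2^{b/10}.
$$
A union bound over these choices and over the scripts completes the proof.
\end{proof}

Call $\kappa_k$ \emph{separating} if any two $k$-scripts on the same window that have no label in common have lower paths that are near each other at no more than $4\eps_kT_k$ times. Apply Lemma \ref{lem:count}\,(ii) with the labels and the lower path of the second script as $Q$ and $w^\circ$, and sum over that script. This shows that $\kappa_k$ fails to be separating with probability at most $2^{-b_k/5}$. By the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:sep}
 \mbox{there is a $k_0$ such that $\kappa_k$ is separating for all $k\ge k_0$.}
\end{equation}

The next lemma carries closeness from a low level to any higher level. Let $j<k$ and $J_k:=\{1,\ldots,T_k\}$. A \emph{stack} is a family $(w^j,\ldots,w^k)$ of paths $w^i\in V_i^{J_k}$. For $j\le i<k$, partition $J_k$ into $i$-windows. Such a window is \emph{explained} if some $i$-script on it has lower path $w^i$ and upper path $w^{i+1}$. Let $\delta_i$ be the proportion of unexplained $i$-windows. The stack is \emph{admissible} if $\sum_{i=j}^{k-1}\delta_i\le1/10$. This notion involves only the tables $\kappa_j,\ldots,\kappa_{k-1}$.

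\begin{lemma}\label{lem:stack}
Let $\kappa_j,\ldots,\kappa_{k-1}$ be separating, and let $(w^i)$ and $(\widetilde w^i)$ be admissible stacks. If $w^j=\widetilde w^j$ on at least $4/5$ of $J_k$, then $w^k$ is near $\widetilde w^k$ on at least half of $J_k$.
\end{lemma}

\begin{proof}
Let $p_i$ be the proportion of times in $J_k$ at which $w^i$ is near $\widetilde w^i$. Consider an $i$-window that is explained for both stacks, and choose a script for each. Suppose first that the scripts share a label. Then their upper paths have a point in common, so these paths stay within distance $2\Lambda_i$ of each other. By (\ref{eq:rel}) they are near throughout the window. If the scripts share no label, their lower paths are near on a proportion of at most $4\eps_i$ of the window. Therefore
$$
 p_i\le p_{i+1}+4\eps_i+\delta_i+\widetilde\delta_i.
$$
Summation gives $p_k\ge4/5-4\sum_i\eps_i-1/5\ge1/2$.
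\end{proof}

It remains to protect the tables against all codings of finite range. A \emph{local rule} consists of integers $q,j\in\N$, a graph on $\{1,\ldots,q\}$, and a $V_j$-valued function $\chi$ of the variables
$$
 \min\{H_t,q\},\quad W_a^i(t)\qquad\big(|t|\le q,\ i\le q,\ a\in\{1,\ldots,q\}^2\big),
$$
where the towers are built from this finite graph. There are only countably many local rules. For a local rule and $k>\max\{q,j\}$ we define four objects.
\begin{itemize}
\item The path $Y\in V_j^{J_k}$ is given by $Y_t:=\chi(\theta^t(H,W))$ for $q<t\le T_k-q$, and by $Y_t:=0$ otherwise.
\item The set $Q_k$ consists of the labels $L_a^{k+1}(t)$ with $a\in\{1,\ldots,q\}^2$, $t\in J_k$ and $H_t>k$.
\item The path $w^\circ$ is the top path of the first admissible stack, in a fixed order, whose bottom path agrees with $Y$ on at least $9/10$ of $J_k$. If there is no such stack, then $w^\circ:=0$.
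\item The event $E_k$ occurs if some $k$-script on $J_k$ without labels in $Q_k$ has a lower path that is near $w^\circ$ at more than $4\eps_kT_k$ times.
\end{itemize}

\begin{lemma}\label{lem:oracle}
For almost all tables $\kappa=(\kappa_k)$, every local rule satisfies $\pr[E_k|\kappa]\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Condition on $H$, $\xi$, $W(0)$ and all tables except $\kappa_k$. This determines all levels above $k$, and hence $Q_k$. Condition also on the values of $\kappa_k$ on $Q_k$. By (\ref{eq:rec}), this determines all towers $W_a$ with $a\in\{1,\ldots,q\}^2$ on $J_k$. So it determines $Y$ and $w^\circ$. The remaining entries of $\kappa_k$ are still independent and uniform. Lemma \ref{lem:count}\,(ii) gives $\pr[E_k]\le2^{-3b_k/10}$. Thus $\sum_k\pr[E_k|\kappa]<\infty$ almost surely, for each of the countably many rules.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{thm:main}}\label{sec:compl}

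We fix tables for which (\ref{eq:sep}) and the conclusion of Lemma \ref{lem:oracle} hold, and we use them for all graphs. From now on, probabilities refer to these fixed tables. By Lemmas \ref{lem:mix} and \ref{lem:split}, only (\ref{eq:factor}) and (\ref{eq:iso}) remain to be shown.

\medskip
\emph{Step 1.} We prove the implications from right to left. Let $f$ embed $\Gamma'$ into $\Gamma$, and put $s':=\max\{{\rm id},f\}$. The clock and the towers $W_{(f(u),f(v))}$ of $\Gamma$ have the same joint law as the clock and the towers $W_{(u,v)}$ of $\Gamma'$. So $S(\Gamma',f)$, and hence $S(\Gamma',s')$, is a factor of $S(\Gamma,{\rm id})$. By Lemma \ref{lem:split},
$$
 S(\Gamma',{\rm id})\cong S(\Gamma',s')\times B
$$
with $B$ Bernoulli, and this system has the same entropy as $S(\Gamma,{\rm id})$. By Theorem \ref{thm:thouvenot}\,(ii) and Ornstein's theorem, it is a factor of $S(\Gamma,{\rm id})$.

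If $f$ is onto, then Lemma \ref{lem:split} also gives
$$
 S(\Gamma,{\rm id})\cong S(\Gamma',f)\cong S(\Gamma',s')\times\widetilde B
$$
with $\widetilde B$ Bernoulli. All entropies are finite, so $B$ and $\widetilde B$ have equal entropy and are isomorphic. Hence $X^\Gamma$ and $X^{\Gamma'}$ are isomorphic.

\medskip
\emph{Step 2.} Conversely, let $X^{\Gamma'}$ be realized as a factor of $X^\Gamma$. We mark by a prime the variables that are read from $X^{\Gamma'}$. Its clock need not be the clock of $X^\Gamma$. Define a random relation $\sim_k$ on $\N$ by declaring $u'\sim_ku$ if $u,u'\le k$ and
$$
 {\rm dist}\big(W'^{\,k+1}_{(u',u')}(1),\,W^{k+1}_{(u,u)}(1)\big)\le2\Lambda_k.
$$
We claim that for all $a'=(u',v')\in\N^2$ and $\eta>0$ there is a $q$ such that
\begin{equation}\label{eq:match}
 \liminf_{k\to\infty}\ \pr\big[\,\exists\,u,v\le q:\ u'\sim_ku,\ v'\sim_kv,\ c_\Gamma(u,v)=c_{\Gamma'}(u',v')\big]\ \ge\ 1-2\eta.
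\end{equation}

Choose $j\ge\max\{k_0,u',v'\}$ with $60\sum_{i\ge j}\eps_i\le\eta$. The variable $W'^{\,j}_{a'}(0)$ is a finite-valued measurable function of $(H,W)$. So there is a local rule, whose graph is the restriction of $\Gamma$ to some $\{1,\ldots,q\}$, with
$$
 \pr\big[\chi(H,W)\ne W'^{\,j}_{a'}(0)\big]\le\eta/10.
$$
For this rule and large $k$ consider the following events.
\begin{itemize}
\item[(a)] The paths $W'^{\,j}_{a'}$ and $Y$ agree on at least $9/10$ of $J_k$. By stationarity and Markov's inequality, this fails with probability at most $\eta+20q/T_k$.
\item[(b)] The stack $(W'^{\,j}_{a'},\ldots,W'^{\,k}_{a'})$ is admissible. By Lemma \ref{lem:regular} for $\Gamma'$ and Markov's inequality, this fails with probability at most $\eta$.
\item[(c)] The window $J_k$ is regular for $a'$ in $X^{\Gamma'}$ and for every $a\in\{1,\ldots,q\}^2$ in $X^\Gamma$, and $E_k$ does not occur. By Lemmas \ref{lem:regular} and \ref{lem:oracle}, this fails with probability $o(1)$.
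\end{itemize}
Suppose that all three occur. By (a) and (b), the path $w^\circ$ is the top of an admissible stack whose bottom agrees with $W'^{\,j}_{a'}$ on at least $4/5$ of $J_k$. By Lemma \ref{lem:stack}, $W'^{\,k}_{a'}$ is near $w^\circ$ on at least half of $J_k$. By (c), $W'^{\,k}_{a'}$ is the lower path of a script, and this script must have a label in $Q_k$. That is,
$$
 L'^{\,k+1}_{a'}(t')=L_a^{k+1}(t)\qquad\mbox{for some }t,t'\in J_k\mbox{ and some }a=(u,v)\in\{1,\ldots,q\}^2.
$$
The first components of these labels give $c_\Gamma(a)=c_{\Gamma'}(a')$. By regularity, each of the other components lies within distance $\Lambda_k$ of its value at time $1$. So the last two components give $u'\sim_ku$ and $v'\sim_kv$. This proves (\ref{eq:match}).

\medskip
\emph{Step 3.} Let $u\ne v$. If $u'\sim_ku$ and $u'\sim_kv$, then $W^{k+1}_{(u,u)}(1)$ and $W^{k+1}_{(v,v)}(1)$ are near by (\ref{eq:rel}). These two points are independent and uniform, so
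\begin{equation}\label{eq:unique}
 \pr[u'\sim_ku,\ u'\sim_kv]\le2^{-R_{k+1}/2}\longrightarrow0.
\end{equation}
The relations $\sim_k$ are random elements of the compact space $\{0,1\}^{\N\times\N}$. Along a subsequence they converge in law to a random relation $\sim$. The events in (\ref{eq:match}) and (\ref{eq:unique}) depend on finitely many coordinates, so both bounds pass to the limit. Since $\eta$ was arbitrary, the following holds almost surely. Every $u'$ is related to exactly one vertex $f(u')$, and
$$
 c_\Gamma\big(f(u'),f(v')\big)=c_{\Gamma'}(u',v')\qquad\mbox{for all }u',v'\in\N.
$$
Thus $f$ is injective and preserves edges and non-edges. This proves (\ref{eq:factor}).

If the factor map is an isomorphism, Step 2 also applies to its inverse, with the same relations $\sim_k$ read in the opposite direction. Then almost surely every $u$ is related to some $u'$, so $f$ is onto. This proves (\ref{eq:iso}), and with it Theorem \ref{thm:main}.\qed


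\section{Proof of Theorem \ref{thm:finite}}\label{sec:proof2}

We recode the sequences $X^\Gamma$ of Section \ref{sec:proof1}, constructed with $r(n)=1/n$. Recording the increments of the towers would reveal past states to the future. We therefore record a colouring of the current states.

\medskip
\emph{Step 1.} For all $k,\varrho\in\N$, colour $V_k$ greedily with at most $2^{38\varrho}$ colours so that distinct points at distance at most $2\varrho$ have different colours. If $H_t=k\ge1$, put $\varrho_t:=\max\{\ell_k(t),\lambda_k/\eps_k\}$. The \emph{record} at time $t$ is a string over $\{0,1,\#\}$ that lists
\begin{itemize}
\item the number $k=H_t$, as $k$ ones followed by a zero;
\item the states $W_a^i(t)$ with $i<k$ and $a\in\{1,\ldots,i\}^2$, using $R_i$ bits for each;
\item the colours, for the parameter $\varrho_t$, of the states $W_a^k(t)$ with $a\in\{1,\ldots,k\}^2$, using $38\varrho_t$ bits for each;
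\item the end mark $\#$.
\end{itemize}
The length of a record depends only on the clock. By (\ref{eq:meanl}), its mean is at most
$$
 2+\ex[H_0]+\sum_kk^2\big(\eps_k+38(2\eps_k^6+\eps_k^5)\big)<\infty.
$$
The records determine $H$, and hence all $\varrho_t$. They give the states of level $k$ in full at every $(k+1)$-time. At any other $k$-time $t$, such a state moves by at most $\varrho_t$, so its previous value and its new colour determine it. Thus the records determine $X^\Gamma$.

\medskip
\emph{Step 2.} Let $C$ be an integer larger than the mean length of a record. At each time $t$, append the record to a first-in first-out buffer, and then remove the first $C$ symbols, padding with blanks if there are fewer. Call the removed string $\widehat X_t^\Gamma$. It lies in a finite set $A$ that does not depend on $\Gamma$.

By Loynes' construction \cite{Loynes}, this buffer has a stationary version that is a function of the past records. Blanks occur with positive frequency, because $C$ exceeds the mean input. After a time $t$ with a blank the buffer is empty, and the subsequent symbols spell out the records of the times $t+1,t+2,\ldots$ in order. So $\widehat X^\Gamma$ is isomorphic to $X^\Gamma$.

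A finite block of $\widehat X^\Gamma$ depends on a finite set of records, and this set is determined by the clock. Hence the law of $\widehat X^\Gamma$ is continuous in $\Gamma$. So $(\widehat X^\Gamma)$ is a faithful encoding by sequences of equal entropy.

\medskip
\emph{Step 3.} The past $(\widehat X^\Gamma_t)_{t\le0}$ is a function of $(X^\Gamma_t)_{t\le0}$. To prove $\alpha$-mixing, we reconstruct $(\widehat X^\Gamma_t)_{t\ge3g}$ from $(X^\Gamma_t)_{t\ge g}$, with a failure probability $\gamma_g$ that tends to zero.

Let $t\ge2g$ and $H_t=k\ge1$. If the preceding $k$-time is at least $g$, we can compute $\varrho_t$. Otherwise we use the value $\lambda_k/\eps_k$. An error can occur only if, for some $k$, there is no $k$-time in $[g,2g)$ and the gap between the surrounding $k$-times exceeds $n_k/\eps_k$. For fixed $k$, the probability of this event tends to zero as $g\to\infty$. It is also at most $2\eps_k$, because the gap around a given time has mean at most $2n_k$. By dominated convergence, all records from time $2g$ on are reconstructed correctly with probability tending to one.

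Feed these records into a buffer that starts empty at time $2g$. It never holds more symbols than the stationary buffer. So the two buffers coincide once the stationary one has been empty, and this happens in $[2g,3g)$ with probability tending to one. Hence $\gamma_g\to0$, and the mixing coefficients of $\widehat X^\Gamma$ satisfy
$$
 \alpha(3g)\le r(g)/4+2\gamma_g\longrightarrow0.
$$
This proves Theorem \ref{thm:finite}.\qed


\end{document}
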